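# Training the Readout Forces the Tangent Kernel to Have an Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a randomly initialized neural network can learn when its tangent kernel has no advantage over the null predictor. For smooth two-layer networks with inputs in the unit ball and variance-preserving Gaussian initialization, we prove that it cannot. If training beats the null predictor in polynomial time, then the tangent kernel at that initialization has an inverse-polynomial edge, or an inverse-quasipolynomial one for activations such as tanh. This holds at every width, for every source distribution, and with exact gradients. Consequently, whatever these networks learn under all input distributions is learned by their own kernel. We extend the argument to deep networks, and show that it fails exponentially when the readout is trained slowly.

## 1 Introduction

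The Neural Tangent Kernel (NTK; Jacot et al., 2018) describes training while a network stays close to its linearization. Outside this regime, gradient descent can be far more accurate than any kernel method. Malach, Kamath, Abbe and Srebro (2021) asked whether a weaker connection survives: must the NTK have some *edge* over the null predictor, which training then amplifies?

They proved that it must under two conditions. The initialization has to be *unbiased*, meaning that the model starts at the zero function. Training also has to succeed despite adversarial errors in the gradients. For biased initializations they constructed a special model that learns although every kernel has an exponentially small edge. While cancelling its initial output, this model reads the target off the input distribution.

A randomly initialized network trained with exact gradients meets neither condition. Its initial output is of constant order, and no adversary erases its small gradients. It might therefore exploit the same mechanism. This leaves the following question.

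> *Does an ordinary network, started from a random and biased initialization, need its own tangent kernel to have an edge?*

**Our Contributions.** The answer depends on the initial norm $\rho$ of the last layer, which we call the *readout*.

In Theorem 1 we show that any model with a trained linear readout travels at most $O(\rho\sqrt{\log T})$ in time $T$, unless it acquires an edge. The bound does not depend on the architecture, the dimension or the data.

In Theorem 2, our main result, we deduce that a smooth two-layer network learns only if its NTK has an edge. The width may be as small as one and the time arbitrarily long, so training need not be lazy. Theorems 3 and 4 treat deep networks.

In Theorem 5 we turn to distribution-independent learning, where an edge becomes a margin. Here the kernel learns everything that the two-layer network does.

Finally, Separation 1 shows that the dependence on $\rho$ is necessary. Table 1 collects the results.

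| Model | Readout norm | Consequence of learning in time $T$ |
|---|---|---|
| Two layers, width $m$; GELU, erf, cos | $O(1)$ | NTK edge $\ge 1/\mathrm{poly}(mT)$ (Thm. 2) |
| Two layers; tanh, sigmoid, softplus, SiLU | $O(1)$ | NTK edge $\ge (mT)^{-O(\sqrt{\log mT})}$ (Thm. 2) |
| Analytic architecture of size $p$ | $1/\mathrm{poly}(p)$ | NTK edge $\ge 1/\mathrm{poly}(pT)$ (Thm. 3) |
| Fully connected, fixed depth, bounded analytic activation | $O(1)$ | A fixed kernel has edge $\ge e^{-\mathrm{polylog}(pT)}$ (Thm. 4) |
| One cosine neuron | $\mathrm{poly}(n)$ | Every kernel's edge can be $e^{-\Omega(n)}$ (Sep. 1) |

*Table 1: The first four rows hold for every source distribution, and their kernels do not depend on it.*

## 2 Readouts, Training and Alignment

Let $\mathcal D$ be any distribution of examples $(x,y)$ with $x\in\mathbb R^n$ and $\|x\|\le1$. A constant input coordinate can supply bias weights. The loss $\ell\ge0$ is twice continuously differentiable in its first argument, with $0\le\ell''\le1$, $\ell(0,y)\le1$ and $|\ell'(0,y)|\le1$. Examples are the square loss with $|y|\le1$ and the logistic loss.

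Write $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$. The *edge* of $f$ is $\mathcal L(0)-\mathcal L(f)$. With $\bar y=-\ell'(0,y)$,

$$\mathbb E[\bar yf]-\tfrac12\mathbb E f^2\ \le\ \mathcal L(0)-\mathcal L(f)\ \le\ \mathbb E[\bar yf].\tag{1}$$

**Models with a Readout.** We consider models $f_\theta(x)=\langle a,\phi_W(x)\rangle$ with $\theta=(a,W)$, for which $\mathcal L(\theta):=\mathcal L(f_\theta)$ is continuously differentiable. Parameter norms are Euclidean. The correlation between features and labels is

$$c(W)=\mathbb E[\bar y\,\phi_W(x)].$$

Since $\phi_W=\nabla_af_\theta$, every linear predictor on $\phi_{W_0}$ is an NTK predictor at initialization.

**Training.** A *run* with duration $T$, stepsize $\eta$ and accuracy $\tau$ consists of at most $T/\eta$ steps $\theta_{t+1}=\theta_t-\eta g_t$ satisfying

$$\|g_t-\nabla\mathcal L(\theta_t)\|\le\tau,\qquad \mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\langle\nabla\mathcal L(\theta_t),g_t\rangle+\tfrac\eta2\|g_t\|^2.\tag{2}$$

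The second condition holds whenever $\nabla\mathcal L$ is $1/\eta$-Lipschitz along the step. A flow $\dot\theta=-g_t$ satisfying the first condition counts as a run with $\eta=0$.

Our hypotheses will ask only that *some* run succeeds. They therefore cover exact gradient descent and gradient flow.

**Two-Layer Networks.** Here $\phi_W(x)=(\sigma(\langle w_j,x\rangle))_{j\le m}$. The *standard initialization* draws $w_j\sim\mathcal N(0,I_n)$ and $a_j\sim\mathcal N(0,1/m)$ independently. As in Daniely et al. (2016), pre-activations have unit variance on unit inputs. The initial output is of constant order.

For $A\ge1$ and $\beta\in\{\frac12,1\}$, call $\sigma$ *$\beta$-regular* if

$$|\sigma(0)|\le A,\qquad \|\sigma^{(k)}\|_\infty\le A^k(k!)^\beta\quad\text{for all }k\ge1.$$

Cosine, erf and GELU are $\frac12$-regular. For the last two, this follows from the bound $O(1)^k\sqrt{k!}$ on derivatives of a Gaussian density. Tanh, sigmoid, softplus and SiLU are $1$-regular by Cauchy's estimate, because $\sigma'$ is bounded and holomorphic on a strip.

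Since $|\sigma(z)|\le A(1+|z|)$, the second and fourth moments of $\sigma(\langle w,x\rangle)$ are at most $4A^2$ and $32A^4$. Unless stated otherwise, constants $C$ depend only on $A$.

**Alignment.** For a single neuron put $c(w)=\mathbb E[\bar y\,\sigma(\langle w,x\rangle)]$, and define the *alignment*

$$\alpha=\big(\mathbb E_{w\sim\mathcal N(0,I)}\,c(w)^2\big)^{1/2}.$$

This is the largest correlation with $\bar y$ of a unit-norm predictor for the kernel

$$K(x,x')=\mathbb E_w\,\sigma(\langle w,x\rangle)\,\sigma(\langle w,x'\rangle).$$

By (1), predictors of norm $B$ for $K$ have edge at most $B\alpha$. In the other direction we have the following. All Claims are proved in the appendix.

**Claim 1.** *At every width, the NTK at initialization has a predictor with expected edge at least $\alpha^4/(64A^4)$. Its coefficient vector has mean squared norm at most $1/m$.*

## 3 Gradient Descent Cannot Travel Far Without an Edge

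**Theorem 1.** *Consider any model with a readout. Suppose that $\|a_0\|\le\rho$, $\mathcal L(\theta_0)\le\Lambda$ and $0<\delta\le\mathcal L(0)\le\Lambda$. Take a run with duration $\rho^2/\delta$, accuracy $\tau\le\delta/\rho$ and stepsize $\eta\le\rho^2/(4\Lambda)$. Up to and including the first time its edge is at least $\delta$, or throughout if there is no such time,*

$$\|a\|\le6\rho,\qquad\|\theta-\theta_0\|\le r:=11\rho\sqrt{\log(1+\Lambda/\delta)}.$$

*In particular, if the run reaches edge $\delta$, then*

$$\sup_{\|\Delta\|\le r}\|c(W_0+\Delta)\|\ \ge\ \frac{\delta}{6\rho}.\tag{3}$$

*Proof.* The idea is that a loss above $\mathcal L(0)$ shrinks the readout. Since the readout has little norm to lose, the excess loss must decay like $1/t$. This leaves little energy for moving the features.

Put $T=\rho^2/\delta$ and $F_t=\mathcal L(\theta_t)-\mathcal L(0)+\delta$. By (2),

$$F_{t+1}\le F_t-\tfrac\eta4\|g_t\|^2+\eta\tau^2.\tag{4}$$

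Linearity in $a$ and convexity of $\ell$ give

$$\langle a,\nabla_a\mathcal L\rangle=\mathbb E[\ell'(f_\theta,y)f_\theta]\ge\mathcal L(\theta)-\mathcal L(0).$$

Hence

$$\tfrac12\|a_{t+1}\|^2\le\tfrac12\|a_t\|^2-\eta(F_t-\delta)+\eta\tau\|a_t\|+\tfrac{\eta^2}2\|g_t\|^2.\tag{5}$$

Let $s_t=\rho^2/\Lambda+\eta t$, so that $4\eta\le s_0\le T$ and $s_t\le2T$. Consider the potential $\Phi_t=s_tF_t+\frac12\|a_t\|^2$. Multiply (4) by $s_{t+1}$ and add (5). The terms $\eta F_t$ cancel, leaving

$$\Phi_{t+1}-\Phi_t\le-\tfrac18\eta s_{t+1}\|g_t\|^2+\eta\,(2T\tau^2+\delta+\tau\|a_t\|).$$

Let $N$ be the first index with $F_N\le0$, or the last index if there is none. The two norm bounds are trivial if $N=0$. Otherwise put $M=\max_{t<N}\|a_t\|$. We have $\Phi_0\le\frac32\rho^2$ and $T\tau\le\rho$. Summing gives, for each $k<N$,

$$\tfrac12\|a_k\|^2+\tfrac18\sum_{t<k}\eta s_{t+1}\|g_t\|^2\le\tfrac92\rho^2+\rho M.$$

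Thus $M\le(1+\sqrt{10})\rho$, and the sum is at most $70\rho^2$. By Cauchy–Schwarz,

$$\sum_{t<N-1}\eta\|g_t\|\le\sqrt{70}\,\rho\Big(\sum_{t<N-1}\frac\eta{s_{t+1}}\Big)^{1/2}\le\sqrt{70}\,\rho\sqrt{\log(1+\Lambda/\delta)}.$$

For the last step, (4) and $\mathcal L\ge0$ give

$$\eta^2\|g_{N-1}\|^2\le4\eta(\Lambda+T\tau^2)\le2\rho^2.$$

Both norm bounds follow. For a flow, (4) and (5) hold in differential form, sums become integrals, and there is no last step.

Finally, when the edge first reaches $\delta$, inequality (1) gives $\delta\le\langle a,c(W)\rangle\le6\rho\|c(W)\|$. ∎

The potential adapts the classical one for convex gradient descent (see Bansal and Gupta, 2019), with the set $\{a=0\}$ in place of a minimizer. The formula for the change of $\|a\|^2$ is familiar from balancedness arguments (Du et al., 2018).

## 4 The Tangent Kernel Has an Edge Despite the Bias

Theorem 1 places correlated features near the initialization. We need correlation at the initialization itself. The difficulty is that the displacement $\Delta$ depends on $W_0$ and ranges over a high-dimensional ball.

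### 4.1 With Two Layers

**Theorem 2.** *Let $\sigma$ be $\beta$-regular, let $w_j\sim\mathcal N(0,I_n)$, and let $\rho,T\ge2$. Suppose that the following holds with probability at least $1/4$: $\|a_0\|\le\rho$, $\mathcal L(\theta_0)\le\rho^2/4$, and some run with duration $T$, stepsize at most $1$ and accuracy $1/(\rho T)$ reaches edge $1/T$. Then*

$$\alpha\ \ge\ \exp\!\big(-C\rho^{1+2\beta}\log^{\beta+1/2}(\rho mT)\big).\tag{6}$$

*In particular, take the standard initialization and $\rho=12A$. If such a run exists with probability at least $1/2$, then $\alpha\ge1/Q$, where*

$$Q=(mT)^{C}\ \ \text{for }\beta=\tfrac12,\qquad Q=(mT)^{C\sqrt{\log(mT)}}\ \ \text{for }\beta=1.\tag{7}$$

*The NTK at that initialization then has expected edge $\Omega(Q^{-4})$.*

*Proof.* We split $c$ by Hermite degree in the *weights*. The low-degree part is bounded in terms of $\alpha$ on an entire ball. The high-degree part is an average of functions of one variable, each of which can be controlled separately. We will show that for all $r\ge0$ and integers $k\ge1$,

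$$\mathbb E_w\sup_{\|\Delta\|\le r}|c(w+\Delta)|\ \le\ \alpha\,e^{8Ark^\beta}+2A\,e^{r^2-k}.\tag{8}$$

Below, $\|\cdot\|_2$ is the Gaussian $L^2$ norm. We use the standard identity

$$\mathbb E\|\nabla^iG(w)\|_F^2=\sum_j j(j-1)\cdots(j-i+1)\,\|G_j\|_2^2,\tag{9}$$

where $G_j$ is the degree-$j$ Hermite component of $G$.

Set $J=\lceil2e^2A^2(2k)^{2\beta}\rceil$, so that $2k\le J\le64A^2k^{2\beta}$. Write $x=\|x\|u$ with $u$ a unit vector. Decompose the univariate function $z\mapsto\sigma(\|x\|z)$ as $P_x+R_x$, where $P_x$ is its Hermite truncation at degree $J$. Then

$$c(w)=P(w)+\mathbb E_{\mathcal D}[\bar yR_x(\langle w,u\rangle)],\qquad P(w)=\mathbb E_{\mathcal D}[\bar yP_x(\langle w,u\rangle)].$$

Each $R_x(\langle w,u\rangle)$ is orthogonal to all polynomials in $w$ of degree at most $J$. So $P$ is an orthogonal projection of $c$, and $\|P\|_2\le\alpha$.

*Low degrees.* Taylor's formula gives

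$$\sup_{\|\Delta\|\le r}|P(w+\Delta)|\le\sum_{i\ge0}\frac{r^i}{i!}\|\nabla^iP(w)\|_F.$$

By (9), $\mathbb E\|\nabla^iP\|_F\le J^{i/2}\alpha$. The expectation of the right side is therefore at most $\alpha e^{r\sqrt J}$, which gives the first term of (8).

*High degrees.* Apply (9) in one variable with $i=1$ and $i=k+1$. For $j>J$, each of $j-1,\dots,j-k$ is at least $J/2$. Using $(k+1)!\le(2k)^k$, we obtain

$$\|R_x\|_2\le\|R_x'\|_2\le(2/J)^{k/2}A^{k+1}((k+1)!)^\beta\le Ae^{-k}.\tag{10}$$

For $Z\sim\mathcal N(0,1)$,

$$\sup_{|t|\le r}|R_x(Z+t)|\le|R_x(Z)|+\int_{-r}^r|R_x'(Z+t)|\,dt.$$

A change of measure and Cauchy–Schwarz give

$$\mathbb E|R_x'(Z+t)|=\mathbb E\big[|R_x'(Z)|e^{tZ-t^2/2}\big]\le e^{t^2/2}\|R_x'\|_2.$$

The expected supremum is thus at most $(1+2r)e^{r^2/2}Ae^{-k}\le2Ae^{r^2-k}$. Since $|\langle\Delta,u\rangle|\le r$, averaging over $\mathcal D$ proves (8).

*Conclusion.* Apply Theorem 1 with $\delta=1/T$ and $\Lambda=\rho^2/4$. Here $\delta\le\mathcal L(0)$ because an edge of $\delta$ is attained. With probability at least $1/4$,

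$$\sum_{j\le m}\sup_{\|\Delta\|\le r}|c(w_j+\Delta)|\ge\frac1{6\rho T}.$$

Markov's inequality and (8) yield

$$\tfrac14\le6\rho mT\big(\alpha e^{8Ark^\beta}+2Ae^{r^2-k}\big).$$

Choose $k=\lceil r^2+\log(96A\rho mT)\rceil$. The second term then contributes at most $1/8$, so

$$\alpha\ge\frac{e^{-8Ark^\beta}}{48\rho mT}.$$

Both $r^2$ and $k$ are $O(\rho^2\log(\rho mT))$, which proves (6).

Under the standard initialization, $\mathbb E\|a_0\|^2=1$, and (1) gives $\mathbb E\mathcal L(\theta_0)\le3A^2$. By Markov's inequality, the two initial conditions hold for $\rho=12A$ with probability at least $0.9$. This proves (7), and Claim 1 gives the edge. ∎

The conclusion also holds for stochastic gradient descent (SGD) with a polynomially small stepsize, and it has a converse.

**Claim 2.** *From the standard initialization, run SGD on fresh examples, with any batch size and $\eta\le(mT)^{-C}$. If it reaches edge $1/T$ within $T/\eta$ steps with probability at least $1/2$, then $\alpha\ge1/Q$, with $Q$ as in (7).*

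**Claim 3.** *Suppose $\alpha>0$, and let $T=C/\alpha^4$ and $m\ge T$. Gradient flow from the standard initialization reaches edge $1/T$ by time $T$ with probability at least $1/2$.*

For $\frac12$-regular activations, this characterizes weak learning for every source distribution. **The network attains an inverse-polynomial edge with polynomial width and time if and only if its kernel $K$ does so with polynomial norm.**

**Example: A Fixed Parity.** Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$ and let $y$ be a parity of $d$ coordinates. Permutation symmetry and Bessel's inequality give $\alpha^2\le4A^2/\binom nd$. Also $P=0$ whenever $J<d$, in which case (10) gives $\alpha\le Ae^{-k}$. For $\beta=\frac12$, exact gradient descent therefore requires

$$mT\ge\max\left\{\tbinom nd,\ e^d\right\}^{\Omega(1)}.$$

This includes the full parity.

### 4.2 With Depth

Let $W\in\mathbb R^p$. Call $\phi$ *$(\kappa,M)$-analytic at $W_0$* if, for every $x$, the map $W\mapsto\phi_W(x)$ extends holomorphically to the complex ball of radius $\kappa$ about $W_0$, with norm at most $M$.

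A feed-forward network of fixed depth with regular activations and polynomially bounded weights has $1/\kappa,M\le\mathrm{poly}(p)$, whatever its connectivity or weight sharing. Indeed, $\sigma$ is holomorphic and Lipschitz within distance $1/(2A)$ of the real line. By induction on layers, a polynomially small perturbation keeps all pre-activations in this strip.

**Theorem 3.** *Let $W_0$ have independent Gaussian coordinates with standard deviations at least $\kappa$. Put $\Lambda=2+\rho^2M^2$, and assume that the radius of Theorem 1 satisfies $r\le\kappa/(6p^{3/2})$. Suppose that the following holds with probability at least $1/2$: $\phi$ is $(\kappa,M)$-analytic at $W_0$, $\|a_0\|\le\rho$, and some run as in Theorem 1 reaches edge $\delta$. Then the NTK at initialization has expected edge*

$$\Omega\!\left(\frac{\delta^4}{\rho^4p^2M^4}\right).$$

For the networks above, one readout scale $\rho=1/\mathrm{poly}(p)$ satisfies the hypothesis for all $\delta\ge e^{-p}$. The initial bias may thus be far larger than the edge being detected. Rescaling $a$ and $\phi$ in opposite directions leaves $\kappa$ unchanged. The theorem therefore also covers a readout of ordinary size with a polynomially larger learning rate than the other layers.

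*Proof.* We show that a random point of a small cube around $W_0$ has correlated features, and then absorb the cube into the Gaussian.

Let $s=\kappa/(6p^{3/2})$ and $q=\sqrt{6p}$, and let $U$ be uniform on $[-s,s]^p$. Let $E$ be the set of $W_0$ at which $\phi$ is analytic, (3) holds, and the standardized coordinate vector has norm at most $2\sqrt p$. The hypotheses give $\mathcal L(\theta_0)\le\Lambda$, so Theorem 1 and Markov's inequality give $\Pr(E)\ge1/4$.

Fix $W_0\in E$ and put $\varepsilon^2=\mathbb E_U\|c(W_0+U)\|^2\le M^2$. On the cube we have $\|\Delta\|/\kappa\le q^{-2}$. By Cauchy's estimate, the degree-$J$ Taylor polynomial $P$ of $c$ at $W_0$ has error at most $Mq^{-2J}$ there.

Expand $P$ in the orthonormal product Legendre basis of the cube. There are at most $(p+1)^J$ basis functions, each bounded by $3^{J/2}$. Hence $\sup\|P\|\le q^J\|P\|_{L^2(U)}$, and

$$\frac\delta{6\rho}\le\sup_{\|\Delta\|_\infty\le s}\|c(W_0+\Delta)\|\le q^J\varepsilon+2Mq^{-J}.$$

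This holds for every $J$, so $\varepsilon>0$. The least $J$ with $q^J\ge\sqrt{M/\varepsilon}$ gives $\delta/(6\rho)\le(q+2)\sqrt{M\varepsilon}$.

Let $\gamma(W)\ge0$ be the best edge of a readout on $\phi_W$ of norm at most $1/M$. Using the readout $c/M^2$ in (1) gives $\mathbb E_U\gamma(W_0+U)\ge\varepsilon^2/(2M^2)$. For $W_0\in E$, the ratio of the Gaussian densities at $W_0$ and $W_0+U$ is at most

$$\exp\big(2ps/\kappa+ps^2/(2\kappa^2)\big)\le e.$$

Thus $\mathbb E\gamma(W_0)\ge e^{-1}\mathbb E[\mathbf 1_E\,\gamma(W_0+U)]$, and the bound follows. ∎

With a readout of constant norm we obtain a weaker conclusion. Consider the network with $H$ hidden layers of width $m$,

$$z^1=W^1x,\qquad z^{l+1}=m^{-1/2}W^{l+1}\sigma(z^l),\qquad\phi_W(x)=\sigma(z^H).$$

Its $p$ hidden weights are independent $\mathcal N(0,1)$ variables, and $a_0\sim\mathcal N(0,I/m)$.

**Theorem 4.** *Let $\sigma$ be regular with $|\sigma|\le A$, let $T\ge2$, and put $\rho=12A$. There is a feature map $\psi$, determined by $W_0$ and $T$, with $\|\psi\|\le2A\sqrt m$ and the following property. For every $\mathcal D$ on which a run as in Theorem 2 exists with probability at least $1/2$,*

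$$\mathbb E_{W_0}\big\|\mathbb E_{\mathcal D}[\bar y\psi(x)]\big\|^2\ge\exp\!\big(-C\log^C(pT)\big),$$

*where $C$ depends on $A$ and $H$. By (1), linear prediction on $\psi$ has an expected edge of the same form.*

*Proof.* We replace the network by a low-degree polynomial in the displacement and use its coefficients as features. Constants here may depend on $H$.

With probability at least $0.9$, all $W_0^l$ with $l\ge2$ have operator norm $O(\sqrt m)$. Set $\psi=0$ otherwise. Take $\delta=1/T$ and $\Lambda=\rho^2/4$ in Theorem 1, so that $1\le r=O(\sqrt{\log T})$.

A displacement $\|\Delta\|\le r$ changes $z^l$ by a vector $u^l$ with $\|u^1\|\le r$ and $\|u^{l+1}\|=O(\|u^l\|+r)$. Thus every pre-activation moves by at most $R=O(r)$.

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is holomorphic and bounded by $B$ in the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$, its degree-$d$ Chebyshev truncation has error at most $2B\varrho^{-d}/(\varrho-1)$ on $[-1,1]$. Since $\sigma$ is bounded and holomorphic on a strip, degree $d=O(R\log(R/\varepsilon))$ gives error $\varepsilon$ on any interval of radius $R+1$.

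For each $x$, replace every activation by this polynomial, centered at that neuron's initial pre-activation. The result is a vector polynomial $P_x(\Delta)$ of degree $k\le(d+1)^H$. The errors $e_l$ in the pre-activation vectors satisfy $e_1=0$ and

$$e_{l+1}\le O(r)(e_l+\varepsilon\sqrt m)\qquad\text{while }e_l\le1.$$

A suitable $\varepsilon=(mT)^{-O(1)}$ therefore ensures that, for all $\|\Delta\|\le r$,

$$\|P_x(\Delta)-\phi_{W_0+\Delta}(x)\|\le\frac1{12\rho T}.$$

Let $\psi(x)$ list the coefficients of $P_x$ in the orthonormal Legendre basis of $[-p^{-1/2},p^{-1/2}]^p$. This cube lies in the ball, so Parseval's identity gives $\|\psi(x)\|\le2A\sqrt m$.

The normalized Legendre polynomial of degree $j$ is at most $(4S)^j$ in absolute value on $[-S,S]$, for $S\ge1$. So at any point of the ball, the vector of basis values has norm at most $(6rp)^k$. Whenever (3) and the operator norm bounds hold,

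$$\|\mathbb E[\bar y\psi(x)]\|\ge\frac{(6rp)^{-k}}{12\rho T}.$$

The initial conditions of Theorem 1 hold with probability at least $0.9$, as before. Hence this inequality holds with probability at least $0.3$. ∎

## 5 Distribution-Independent Learning Reduces to the Kernel

For a single distribution, the network may amplify a small edge far beyond what its kernel achieves. If it succeeds under every input distribution, the kernel is itself a strong learner.

**Theorem 5.** *Let $\mathcal C$ be a class of $\pm1$-valued functions on a subset $\mathcal X$ of the unit ball, and use the square or logistic loss. Suppose that for every $h\in\mathcal C$ and every input distribution on $\mathcal X$, the standard two-layer network of width $m$ reaches edge $1/T$ with probability at least $1/2$, as in Theorem 2 or Claim 2. Then:*

- *[Margin] Every $h\in\mathcal C$ has a predictor $v_h$ of $K$-norm at most one with $h(x)v_h(x)\ge1/Q$ on all of $\mathcal X$.*
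- *[Learning] The perceptron with kernel $K$ learns $\mathcal C$ with at most $4A^2Q^2$ mistakes.*
- *[Dimension] If $\mathcal X$ is finite, $\mathcal C$ is represented by halfspaces over a single feature map of dimension $O(Q^4\log(2|\mathcal X|))$.*

*Proof.* We use the familiar duality between edges and margins, as Feldman (2008) does for correlational queries. Let $\Psi(x)=\sigma(\langle\cdot,x\rangle)$, viewed in Gaussian $L^2$. Then $\|\Psi(x)\|\le2A$.

Each convex combination of the vectors $h(x)\Psi(x)$ corresponds to an input distribution, and its norm is at least the alignment of that distribution. The closed convex hull is therefore at distance at least $1/Q$ from the origin. Its point $v$ of least norm satisfies $\langle v,h(x)\Psi(x)\rangle\ge\|v\|^2$ for all $x$. Normalizing $v$ gives the margin.

The perceptron makes at most $(\text{radius}/\text{margin})^2$ mistakes (Novikoff, 1962), which gives the second item.

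For the third, cycle through $\mathcal X$ until the perceptron makes no more mistakes. Its labeled mistakes determine $h$, so $\log|\mathcal C|=O(Q^2\log(2|\mathcal X|))$. A random projection to dimension $O(Q^2\log(2|\mathcal C||\mathcal X|))$ preserves all the signs (Arriaga and Vempala, 2006). ∎

The same proof, with the kernel $\mathbb E_{W_0}\langle\psi(x),\psi(x')\rangle$, gives quasipolynomial bounds for the deep networks of Theorem 4.

## 6 No Edge with a Slow Readout

We now show that a power of $\rho$ must appear in the exponent of (6).

**The Learning Problem.** We combine the periodic targets of Shamir (2018) with an input distribution that reveals the target, as in Daniely and Malach (2020) and Malach et al. (2021). For $\|v_*\|=\sqrt n$, define $\mathcal D_{v_*}$ as follows.

- With probability $1/2$, draw $z\sim\mathcal N(0,I_n)$ conditioned on $\|z\|\le2\sqrt n$. Otherwise set $z=\pi v_*/(2n)$.
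- Set $x=z/(2\sqrt n)$ and $y=\cos\langle v_*,z\rangle$.

We use the square loss, for which $\mathcal L(0)=1/8+o(1)$.

**The Differentiable Model.** Take one neuron,

$$f_\theta(x)=\frac a\rho\cos\langle w,x\rangle,\qquad a_0=\rho=n^3,\qquad w_0\sim\mathcal N(0,I_n).$$

Its activation $\cos/\rho$ is $\frac12$-regular with $A=1$. Equivalently, it is a cosine neuron whose readout starts at $1$ and has learning rate $\rho^{-2}$.

**Claim 4.** *With probability $1-o(1)$, gradient flow on this model has loss $O(n^{-2})$ at time $16n^4$.*

**Claim 5.** *There is $c_0>0$ such that the following holds for large $n$. Every kernel, possibly randomized, has expected edge at most $e^{-c_0n}$ on some $\mathcal D_{v_*}$ if its dimension is at most $e^{c_0n}$. The same holds in any dimension if features have norm at most one and predictors have norm at most $e^{c_0n}$. Moreover, $\alpha=O(e^{-c_0n})$ for every $v_*$ and every regular activation.*

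**Separation 1.** *On the problem $\{\mathcal D_{v_*}\}$:*

- *[Slow Readout] Gradient flow on one cosine neuron reaches loss $O(n^{-2})$ in polynomial time.*
- *[Kernels] No kernel of subexponential dimension or norm ensures an edge above $e^{-\Omega(n)}$.*
- *[Ordinary Readout] If the readout has learning rate $1$, the same neuron needs time $e^{\Omega(n)}$ to reach an inverse-polynomial edge. A standard cosine or GELU network of width $m$ needs $mT\ge e^{\Omega(n)}$.*

*Proof.* The first two items are Claims 4 and 5. The third is Theorem 2 with the bound on $\alpha$ from Claim 5. For the single neuron, take $\rho=3$ in that theorem. ∎

Training here succeeds with $\alpha\le\exp(-\Omega(\rho^{1/3}))$. Thus (6) is tight up to the power of $\rho$.

## 7 Survey of Necessary Conditions

Table 2 compares Theorem 2 with the closest earlier necessary conditions for learning.

| Work | Source distribution | Gradients | Other restriction |
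|---|---|---|---|
| Malach et al. (2021), Thm. 1 | Any | Adversarial errors | Unbiased initialization |
| Malach et al. (2021), Thm. 2 | Any | Adversarial errors | Kernel depends on the marginal |
| Abbe et al. (2022) | Boolean product inputs | Added noise | Embedding of the target |
| Abbe and Boix-Adserà (2022) | Symmetric marginals | Added noise | Equivariant training |
| Abbe et al. (2025) | Any | Added noise | Correlation loss |
| Barzilai and Shamir (2026) | Sub-Gaussian, multi-index | SGD | Conditioning of the gradients |
| Theorem 2 and Claim 2 | Any, in the unit ball | Exact, inexact, or small-step SGD | Regular activation, $\rho=O(1)$ |

*Table 2: Settings in which an obstruction to learning has been proved.*

**Discussion.** Malach et al. (2021) reduce the biased case to understanding training on zero labels. Abbe et al. (2025) study the analogous dynamics with random labels. They control it for the correlation loss, where it has no drift, and leave other losses open. Theorem 1 bounds the drift for every smooth convex loss. On the other hand, several of these works cover ReLU activations and parameter scalings that we do not.

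Chen et al. (2026) report a related result of Mausberg, which we know only through their description. It gives kernel-correlation restrictions for two-layer logistic SGD under bounded effective training time and further conditions on width and samples. Lazy-training results (Chizat et al., 2019) likewise tie the horizon to the scale of the model. Theorem 2 imposes no relation between width and time.

Feldman, Kamath and Srebro (2026) ask whether distribution-independent learning implies low dimension complexity. The answer is negative for statistical queries (Patel, 2026), for a two-stage procedure on a shallow network (Barzilai, 2026), and for SGD on ReLU networks of growing depth (Chen et al., 2026). Theorem 5 gives a positive answer for smooth two-layer networks with stable steps. It measures success by the training loss, whereas their SGD formulation uses classification error.

## 8 Conclusion and Discussion

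A biased initialization lets gradient descent learn from the input distribution before the labels provide any signal. We have shown that training the readout limits this effect. For smooth two-layer networks with the standard initialization, learning must begin from an edge that the tangent kernel already has. Slowing the readout by a polynomial factor removes this requirement and can reduce training time exponentially.

Some cases remain open. We do not know whether Theorem 2 holds for ReLU, or with a polynomial bound for tanh. Scaling also matters. In our units, inputs of norm $\sqrt n$ with fan-in initialization correspond to $\rho\approx\sqrt n$, and the NTK parametrization of the readout corresponds to $\rho\approx\sqrt m$. Our bound is exponential in both cases. Whether wide networks in those scalings can exploit their bias, as the single neuron does, is a natural next question.

## References

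- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.
- E. Abbe, E. Cornacchia, J. Hązła and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. arXiv:2202.12846, 2022.
- E. Abbe, E. Cornacchia, J. Hązła and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. ICLR, 2025. arXiv:2412.04910.
- R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
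- Z. Chen, Y. Liang and X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
- A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- V. Feldman. Evolvability from learning algorithms. STOC, 2008.
- V. Feldman, P. Kamath and N. Srebro. Invited open problem: is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
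- E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210, 2021.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

## Appendix A: Proofs for Two-Layer Networks

### A.1 Proof of Claim 1

Take $h=\lambda\langle c(W_0),\phi_{W_0}\rangle$. Averaging over the initialization gives $\mathbb E[\bar yh]=\lambda m\alpha^2$. By Jensen's inequality, $\mathbb E c(w)^4\le32A^4$. Cauchy–Schwarz then gives $\mathbb Eh^2\le32A^4\lambda^2m^2$.

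Set $\lambda=\alpha^2/(32A^4m)$ and apply (1). The mean squared norm of the coefficients is $\lambda^2m\alpha^2\le1/m$, since $\alpha\le2A$. ∎

### A.2 Proof of Claim 2

We remove the accumulated noise from the iterates, in the spirit of Mania et al. (2017). This produces a run to which Theorem 2 applies.

Take $\rho=12A$, $\Lambda=\rho^2/4$ and $\delta=1/(2T)$, and let $r$ be the radius from Theorem 1. With probability at least $0.89$, the initial conditions hold and $\mathbb E_x\|W_0x\|^4\le300m^2$. Condition on such an initialization. We have

$$\|\phi_W(x)\|\le A\sqrt m+A\|Wx\|,\qquad\|\nabla f_\theta\|\le\|\phi_W\|+A\|a\|,$$
$$\|\nabla^2f_\theta\|_{\rm op}\le A+2A^2\|a\|,\qquad|\ell'(f_\theta,y)|\le1+\|a\|\|\phi_W\|.$$

On the ball of radius $r+3$ about $\theta_0$, some $G=(mT)^{O(1)}\ge1$ therefore bounds both $\|\nabla^2\mathcal L\|_{\rm op}$ and the root mean square of a stochastic gradient.

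Write $\theta_{t+1}=\theta_t-\eta(\nabla\mathcal L(\theta_t)+\xi_t)$, and put $\tilde\theta_t=\theta_t+\eta\sum_{i<t}\xi_i$. Then

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\nabla\mathcal L(\theta_t).$$

Let $S$ be the first index with $\|\theta_S-\theta_0\|>r+1$, capped at $\lfloor T/\eta\rfloor$. By Doob's inequality, with probability at least $0.99$,

$$\max_{t\le S}\|\tilde\theta_t-\theta_t\|\le\zeta:=10G\sqrt{\eta T}.$$

The stepsize assumption ensures $\eta G\le1$ and $G\zeta\le\delta/\rho$. Hence $(\tilde\theta_t)_{t\le S}$ stays in the ball of radius $r+3$ and is a run with accuracy $\delta/\rho$.

Suppose that SGD reaches edge $1/T$ but this run does not reach edge $\delta$. Theorem 1 keeps $\tilde\theta_t$ within $r$ of $\theta_0$, so $\theta_t$ never exits and $S$ is the last index. The losses of $\theta_t$ and $\tilde\theta_t$ then differ by at most $G\zeta\le\delta$ at all times. This is a contradiction.

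The hypothesis of Theorem 2, with $2T$ in place of $T$, thus holds with probability at least $0.5-0.12>1/4$. ∎

### A.3 Proof of Claim 3

Take $\rho=12A$. Chebyshev's inequality gives $\|c(W_0)\|^2\ge m\alpha^2/2$ except with probability $128A^4/(m\alpha^4)$. Markov's inequality gives $\mathbb E_x\|\phi_{W_0}\|^2\le40A^2m$ except with probability $0.1$. For large $C$, these bounds and the initial conditions hold together with probability at least $1/2$.

On this event, suppose that the flow does not reach edge $1/T$. Claim 1 implies $\mathcal L(0)\ge1/T$, so Theorem 1 applies. It gives $\|a_t\|\le6\rho$ and $\|W_t-W_0\|\le r=O(\sqrt{\log T})$.

For large $C$ we have $Ar\le\alpha\sqrt m/5$. Since $\phi_W(x)$ is $A$-Lipschitz in $W$,

$$\|c(W_t)\|\ge\alpha\sqrt m/2,\qquad\mathbb E_x\|\phi_{W_t}\|^2\le50A^2m.$$

The readout $a^*=c(W_t)/(50A^2m)$ has norm at most one. By (1), its edge is at least $\alpha^2/(400A^2)$.

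Because $\int_0^T\|\nabla\mathcal L\|^2\,dt\le\rho^2/4$, some $t\le T$ has $\|\nabla\mathcal L(\theta_t)\|\le\rho/(2\sqrt T)$. At that time, convexity in $a$ gives

$$\mathcal L(\theta_t)\le\mathcal L(a^*,W_t)+\frac{7\rho^2}{2\sqrt T}\le\mathcal L(0)-\frac{\alpha^2}{400A^2}+\frac{7\rho^2\alpha^2}{2\sqrt C}.$$

For large $C$ this is below $\mathcal L(0)-1/T$, a contradiction. ∎

## Appendix B: Proofs for the Separation

### B.1 Proof of Claim 4

Put $v=w/(2\sqrt n)$ and $b=a/\rho$, so that $f=b\cos\langle v,z\rangle$. Define

$$\mu=\langle v,v_*\rangle/\sqrt n,\qquad u=\|v\|^2-\mu^2,\qquad E_0=e^{-2\|v\|^2},\qquad E_\pm=e^{-\|v\mp v_*\|^2/2}.$$

If the Gaussian were not conditioned, we would have

$$4\mathcal L=\tfrac12b^2(1+E_0)-b(E_++E_-)+b^2\cos^2\frac{\pi\mu}{2\sqrt n}+\text{const}.$$

For $|b|\le2$, conditioning changes the gradient by $e^{-\Omega(n)}$, uniformly in $v$.

Use the time variable $s=t/(16n)\le n^3$, and take $n$ large. Then $v'=-\nabla_v(4\mathcal L)$ and $|b'|=O(n/\rho^2)$. Thus $b=1+O(n^{-2})$ throughout.

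With probability $1-o(1)$, the initialization has $\|v\|\le1$ and $|\mu|\ge1/n$. By symmetry assume $\mu>0$. While $0\le\mu\le2\sqrt n$ and $e^u\le n^4$,

$$\mu'=2b^2E_0\mu+bE_+(\sqrt n-\mu)+\frac{\pi b^2}{2\sqrt n}\sin\frac{\pi\mu}{\sqrt n}\pm e^{-\Omega(n)},$$
$$u'\le2u\,(2b^2E_0-bE_+)+e^{-\Omega(n)}.$$

Since $E_0\le e^{-2u}$ and $ue^{-u}\le1/e$, the second inequality gives $(e^u)'\le3$. Hence $e^u\le4n^3$ throughout.

For $\mu\in[1/n,\sqrt n-1/n]$, the first equation gives $\mu'\ge2/n^2$. At $\mu=\sqrt n+1/n$ it gives $\mu'<0$. Therefore $|\mu-\sqrt n|\le1/n$ for all $s\in[n^{5/2},n^3]$.

On that interval, $E_0\le e^{-n}$ and $E_+\ge(\frac12-o(1))n^{-3/2}$, so

$$u'\le-\frac u{2n^{3/2}}+e^{-\Omega(n)}.$$

At $s=n^3$ we have $u\le e^{-\Omega(n)}$, and thus $\|v-v_*\|\le2/n$. Finally, $|f-y|\le|b-1|+|\langle v-v_*,z\rangle|$ gives loss $O(n^{-2})$. ∎

### B.2 Proof of Claim 5

By Hoeffding's inequality, there are $N=\lfloor e^{n/20}\rfloor$ sign vectors $v_i$ with $|\langle v_i,v_j\rangle|\le n/2$ for $i\ne j$. Let $y_i=\cos\langle v_i,z\rangle$, and take inner products under the conditioned Gaussian.

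We have $\|v_i\pm v_j\|^2\ge n$, and conditioning removes mass at most $e^{-n/2}$. So $|\langle y_i,y_j\rangle|=O(e^{-n/2})$ for $i\ne j$, and the Gram matrix of the $y_i$ has norm at most $2$.

The remaining point of $\mathcal D_{v_i}$ has label zero. The edge of any predictor $h$ is therefore at most $\frac12\langle h,y_i\rangle-\frac14\|h\|^2$.

If $h$ lies in a $d$-dimensional space with orthogonal projection $\Pi$, this is at most $\frac14\|\Pi y_i\|^2$. The average of that bound over $i$ is at most $d/(2N)$.

If $h=\langle\omega,\psi\rangle$ with $\|\psi\|\le1$ and $\|\omega\|\le B$, its edge is at most $B\|\mathbb E[y_i\psi]\|$. The Gram bound gives

$$\sum_i\|\mathbb E[y_i\psi]\|^2\le2\,\mathbb E\|\psi\|^2,\tag{11}$$

so the average edge is at most $B\sqrt{2/N}$. Both bounds survive averaging over a random kernel.

Finally, apply (11) to $\Psi(x)=\sigma(\langle\cdot,x\rangle)$. By rotation invariance, $\alpha$ does not depend on $v_*$. Hence $\alpha^2\le8A^2/N$. ∎
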